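# A short proof of the corrected equivalence between two convex relaxations for quadratic distance problems

Claude

*Autonomous unpublished manuscript*

Abstract— **Quadratic distance problems with an even polynomial constraint admit two sum-of-squares tests, one based on a homogeneous form and one on the Positivstellensatz. Garulli, Masi and Vicino stated that the tests are equivalent at every level below the optimum. As printed, one direction of their theorem is false, and an explicit counterexample is given. The correct statement is that, at positive levels below the optimum, the Positivstellensatz test succeeds exactly when the homogeneous form is a sum of squares with a positive margin. This paper proves the easy direction by one polynomial division, and the hard direction by evaluating the homogenized certificate at one symmetric matrix.**

## I. Introduction

Stability margins and estimates of domains of attraction can often be obtained as the distance from a point to the zero set of a polynomial. Computing this distance is a nonconvex problem, so one looks for lower bounds certified by a Sum of Squares (SOS). One such relaxation, the *H-relaxation*, tests a homogeneous form [3]. Others come from the Positivstellensatz [4]. The main result of Garulli, Masi and Vicino [1, Theorem 4.1] asserts that the H-relaxation is equivalent to one of the latter, the *GP₀-relaxation*. Its proof uses an explicit multiplier, a block partition of a Gram matrix, a telescoping sum and a regrouping of the blocks by parity. The journal version [2] also announces an equivalence of the two approaches. I have not seen its full text, and all comments below refer to [1].

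The difficult step is to turn a certificate valid on a sphere into a homogeneous one. The closest earlier work on this step is that of de Klerk, Laurent and Parrilo [5]. The shortest version known to me is in [6, Proposition 3.9], where it is credited to Scheiderer. These arguments split each squared polynomial into two parts, expand the squares, show that the cross terms cancel, and reassemble what remains.

In this paper, those steps are replaced by a single evaluation at a symmetric matrix. The matrix is the one familiar from the semidefinite description of the second-order cone. The idea that symmetric matrix pencils produce sums of squares appears, for a different purpose, in the work of Netzer, Plaumann and Thom [7].

The theorem of [1] cannot be proved exactly as printed, because **its implication from the H test to the GP₀ test is false**. The opposite implication is proved here in full, with a stronger conclusion, and that conclusion is also sufficient for the GP₀ test. The printed statement is shown to hold for all problems precisely in the dimensions and degrees where every nonnegative form is SOS.

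Section II states the problem and Section III the relaxations. Section IV gives the proof, followed by the counterexamples and the consequences for the lower bounds. Section V concludes.

## II. Quadratic distance problems

Fix integers $n,m\ge1$. A polynomial in $x\in\mathbb R^n$ is called *even* here if it has the form $f=\sum_{i=0}^m f_{2i}$, with $f_{2i}$ homogeneous of degree $2i$. For an even polynomial $w$, the *Canonical Quadratic Distance Problem* (CQDP) of [1], [3] is to find

$$c_{min}=\min\{\|x\|^2:\ w(x)=0\}. \tag{1}$$

The standing assumptions are those of [1].

*Assumption 2.1:* $w$ has a real zero.

*Assumption 2.2:* $w(0)>0$.

*Assumption 2.3:* $w$ takes both signs arbitrarily close to a minimizer of (1).

The first two imply that $c_{min}>0$ and that $w(x)>0$ whenever $\|x\|^2<c_{min}$. The third is not needed for the main theorem, but all the counterexamples satisfy it.

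## III. Convex relaxations

A polynomial is SOS if it is a finite sum $\sum_k g_k^2$ of squares of real polynomials. If the sum has degree at most $2m$, each $g_k$ has degree at most $m$, since the squares of the highest-degree parts cannot cancel. The main proof uses no other fact about sums of squares.

Throughout, $c>0$, $\mathcal B_c=\{x:\|x\|^2=c\}$, and a prime denotes transposition.

### A. Tests on a homogeneous form

To an even polynomial $f$ associate the form of degree $2m$

$$f(x;c)=\sum_{i=0}^m f_{2i}(x)\left(\frac{\|x\|^2}{c}\right)^{m-i}, \tag{2}$$

which agrees with $f$ on $\mathcal B_c$. The H test and its version with a margin are:

**a)** $w(x;c)$ is SOS;

**a⁺)** $w(x;c)-\varepsilon\|x\|^{2m}$ is SOS for some $\varepsilon>0$.

Since $\|x\|^{2m}$ is SOS, a⁺) implies a).

### B. Tests from the Positivstellensatz

The GP₀ test and its version without a margin are:

**b)** $p(x)(\|x\|^2-c)+t_0w(x)-1$ is SOS for some scalar $t_0$ and some polynomial $p$ of degree at most $2(m-1)$;

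**b⁰)** $p(x)(\|x\|^2-c)+w(x)$ is SOS for some polynomial $p$ of degree at most $2(m-1)$.

Requiring the degree of $p$ to be exactly $2(m-1)$ changes nothing. For $m=1$ the multiplier is a constant, and for $m\ge2$ one can add $\|x\|^{2(m-2)}(\|x\|^2-c)$ to a multiplier of lower degree.

Theorem 4.1 of [1] asserts that a) and b) are equivalent for $c<c_{min}$.

## IV. Relationships between the relaxations

### A. The equivalence

*Theorem 4.1:* Let Assumptions 2.1 and 2.2 hold, and let $0<c<c_{min}$. Then

$$\text{a}^+)\iff\text{b)},\qquad\qquad \text{a)}\iff\text{b}^0).$$

In particular, b) implies a).

*Proof:* We show that, for every even $f$ and every $c>0$,

$$f(x;c)\text{ is SOS}\iff f+p\,(\|x\|^2-c)\text{ is SOS for some }p\text{ with }\deg p\le2(m-1). \tag{3}$$

($\Rightarrow$) Each $(\|x\|^2/c)^j-1$ is divisible by $\|x\|^2-c$. By (2), so is $f(x;c)-f(x)$, which has degree at most $2m$. Let $p$ be the quotient.

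($\Leftarrow$) Let $f+p\,(\|x\|^2-c)=\sum_k g_k^2$, so that $\deg g_k\le m$. Replacing $x$ by $x/y$ and multiplying by $y^{2m}$ gives

$$\sum_{i=0}^m f_{2i}(x)\,y^{2(m-i)}+P(x,y)\,(\|x\|^2-cy^2)=\sum_k G_k(x,y)^2, \tag{4}$$

where $P=y^{2m-2}p(x/y)$ and $G_k=y^mg_k(x/y)$ are polynomials. For fixed $x$, this is a polynomial identity in the single variable $y$, so it remains true when $y$ is a square matrix. Take

$$Y=\frac1{\sqrt c}\begin{pmatrix}0&x'\\ x&0_{n\times n}\end{pmatrix},\qquad e=\begin{pmatrix}1\\0_n\end{pmatrix},\qquad\text{so that}\qquad Y^2e=\frac{\|x\|^2}{c}\,e .$$

Put $y=Y$ in (4), and multiply by $e'$ on the left and $e$ on the right. The first sum becomes $f(x;c)$ and the term containing $P$ vanishes. Each $G_k(x,Y)$ is symmetric because $Y$ is. Hence

$$f(x;c)=\sum_k\|G_k(x,Y)\,e\|^2. \tag{5}$$

The entries of $G_k(x,Y)e$ are polynomials in $x$, which proves (3).

With $f=w$, (3) is the equivalence of a) and b⁰). With $f=t_0w-1$, it says that b) holds if and only if $t_0w(x;c)-\|x\|^{2m}/c^m$ is SOS for some $t_0$. On $\mathcal B_c$ this form equals $t_0w-1$ and $w$ is positive, so any such $t_0$ is positive. The correspondence $\varepsilon=1/(t_0c^m)$ then gives the equivalence with a⁺). $\diamondsuit$

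The equivalence (3) is essentially that of [5], and expanding (5) gives the same squares as the splitting argument. The simplification lies in the derivation. The polynomials $g_k$ are never decomposed, so there are no cross terms to eliminate, and the certificate comes out in closed form.

### B. Necessity of the margin

The proof of a) $\Rightarrow$ b) in [1] relies on the matrix inequality following its equation (20). There $Q\ge0$ and $D>0$ are Gram matrices of $w(x;c)$ and $\|x\|^{2m}$. The inequality rearranges to $(t_0-1)Q\ge D/c^m$, which is impossible when $Q$ is singular. The examples below show that the implication itself fails.

All of them have the shape $w(x)=F(x)+\phi(\|x\|^2)$, where $F$ is a form of degree $2m$ and $\phi$ is a polynomial of degree at most $m$. If $\mu$ is the minimum of $F$ on the unit sphere, then

$$w(x;c)=F(x)+\frac{\phi(c)}{c^m}\|x\|^{2m},\qquad \psi(c):=\min_{\mathcal B_c}w=\mu c^m+\phi(c). \tag{6}$$

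Suppose that $\phi(0)>0$ and that $\psi$ has a first positive zero, at which it changes sign. Then this zero is $c_{min}$. Assumptions 2.1–2.3 hold, since $w(x)=\psi(\|x\|^2)$ along the ray through any minimizer.

*Example 4.1:* Let $n=4$, $m=2$ and

$$h=x_4^2+\sum_{1\le i<j\le4}x_ix_j,\qquad F=h^2+\sum_{i=1}^3(x_i^2-x_4^2)^2,\qquad w=F+16-\|x\|^4 .$$

The form $F$ and the eight-point argument below follow the method of Hilbert [8], as developed by Blekherman [9]. See [10], [11] for forms of this kind. No novelty is claimed for $F$.

Let $V\subset\mathcal B_4$ consist of the eight points $(\pm1,\pm1,\pm1,1)$, and let $u=(1,1,1,1)$. On $V$,

$$h(v)=(1+v_1)(1+v_2)(1+v_3)-v_1v_2v_3 .$$

Thus $F(u)=49$, and $F=1$ at the other seven points. Any zero of $F$ is a multiple of a point of $V$, so $F$ vanishes only at the origin and $0<\mu\le1/16$. By (6), the assumptions hold, $c_{min}=4/\sqrt{1-\mu}>4$, and $w(x;4)=F(x)$. Hence a) holds at $c=4<c_{min}$.

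A monomial of degree at most two omits one of $x_1,x_2,x_3$. Therefore every polynomial $g$ of degree at most two satisfies $\sum_{v\in V}v_1v_2v_3\,g(v)=0$. The Cauchy–Schwarz inequality gives $g(u)^2\le7\sum_{v\ne u}g(v)^2$, and so

$$q(u)\le7\sum_{v\in V\setminus\{u\}}q(v) \tag{7}$$

for every SOS polynomial $q$ of degree at most four. For $c=4$, the polynomial in b) equals $t_0F-1$ on $V$. Then (7) reads $49t_0-1\le49t_0-49$, which is false for every $t_0$. Hence b) fails.

Three classical facts about forms of degree $2m$ in $n$ variables determine when this can happen.

1. Every nonnegative form is SOS if and only if $n\le2$, $m=1$ or $(n,m)=(3,2)$ [8].
2. The SOS forms make up a closed convex cone (see, e.g., [9]).
3. For any form $N$, the form $N+\lambda\|x\|^{2m}$ is SOS for large $\lambda$. This holds because $\|x\|^{2m}$ has a positive definite diagonal Gram matrix in the monomials of degree $m$.

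*Proposition 4.1:* Fix $n$ and $m$. Conditions a) and b) are equivalent for every CQDP satisfying Assumptions 2.1–2.3 and every $c\in(0,c_{min})$ if and only if $n\le2$, $m=1$ or $(n,m)=(3,2)$.

*Proof:* For $0<c<c_{min}$, the form $w(x;c)$ is positive on $\mathcal B_c$. Hence $w(x;c)-\varepsilon\|x\|^{2m}$ is nonnegative for small $\varepsilon>0$. In the listed cases a⁺) follows from fact 1, and so both a) and b) hold.

In every other case, take a nonnegative form $N$ that is not SOS. After subtracting a nonnegative multiple of $\|x\|^{2m}$, we may assume that its minimum on the unit sphere is zero. By facts 2 and 3, the values of $\lambda$ for which $N+\lambda\|x\|^{2m}$ is SOS form a half-line $[\lambda_0,\infty)$ with $\lambda_0>0$.

Put $F=\|x\|^{2m}+N/\lambda_0$. Then $\mu=1$, and $F+\tau\|x\|^{2m}$ is SOS exactly when $\tau\ge0$. For $w=F+\phi(\|x\|^2)$, equation (6) gives

$$\text{a)}\iff\phi(c)\ge0,\qquad\qquad \text{a}^+)\iff\phi(c)>0. \tag{8}$$

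Choose $\phi(s)=2(1-s^m)$. Then $\psi(c)=2-c^m$, so the assumptions hold and $c_{min}=2^{1/m}>1$. At $c=1$, condition a) holds, while b) fails by (8) and Theorem 4.1. $\diamondsuit$

### C. Comparison of the lower bounds

As in [1], let $\hat c^{H}_{min}$ be the supremum of the numbers $\bar c$ such that a) holds for all $c\in(0,\bar c]$. Define $\hat c^{GP_0}_{min}$ in the same way from b). In [1] these bounds are concluded to be equal. They can differ, although only exceptionally.

*Example 4.2:* Let $n=m=3$. Take $F$ as in the proof of Proposition 4.1, and $\phi(s)=2(1-s)^2(2-s)$. Then $\psi(c)=c^3+\phi(c)$ is positive on $[0,2]$. On $[2,\infty)$, the function

$$\psi(c)/c^3=1-2(1-1/c)^2(1-2/c)$$

decreases strictly from $1$ towards $-1$. Thus the assumptions hold and $c_{min}>2$. By (8) and Theorem 4.1, $\hat c^{GP_0}_{min}=1$, whereas $\hat c^{H}_{min}=2$.

*Proposition 4.2:* Under Assumptions 2.1 and 2.2, $\hat c^{GP_0}_{min}\le\hat c^{H}_{min}$. For fixed $w_2,\dots,w_{2m}$, equality holds for all but countably many of the constant terms $w_0$ compatible with these assumptions.

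*Proof:* At $c=c_{min}$, the polynomial in b) takes the value $-1$ at a minimizer of (1). Hence $\hat c^{GP_0}_{min}\le c_{min}$, and the inequality follows from b) $\Rightarrow$ a).

Now let $\delta>0$, and suppose that $w$ satisfies a) at some $c>0$. By (3), it satisfies b⁰). Divide that certificate by $\delta$ and write $w/\delta=(w+\delta)/\delta-1$. This shows that $w+\delta$ satisfies b) at $c$. Therefore

$$\hat c^{H}_{min}(w)\le\hat c^{GP_0}_{min}(w+\delta).$$

The open intervals $(\hat c^{GP_0}_{min},\hat c^{H}_{min})$ belonging to different values of $w_0$ are thus pairwise disjoint. Only countably many of them can be nonempty. $\diamondsuit$

## V. Conclusions

For an even polynomial, a sum-of-squares certificate on a sphere becomes a homogeneous one when the homogenizing variable is replaced by a suitable symmetric matrix. This identifies the GP₀ test, for $0<c<c_{min}$, with the H test with a positive margin. Outside Hilbert's cases the margin cannot in general be dropped. The practical conclusion of [1] largely survives: the H bound is never worse than the GP₀ bound, and the two coincide except for countably many values of the constant term of the constraint.

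## References

[1] A. Garulli, A. Masi, and A. Vicino, "Convex relaxations for quadratic distance problems," in *Proc. 47th IEEE Conference on Decision and Control*, pp. 5444–5449, 2008.

[2] A. Garulli, A. Masi, and A. Vicino, "Equivalence of sum of squares convex relaxations for quadratic distance problems," *Int. J. Robust and Nonlinear Control*, vol. 23, no. 9, pp. 965–977, 2013.

[3] G. Chesi, A. Garulli, A. Tesi, and A. Vicino, "Solving quadratic distance problems: an LMI-based approach," *IEEE Trans. on Automatic Control*, vol. 48, no. 2, pp. 200–212, 2003.

[4] P. A. Parrilo, *Structured Semidefinite Programs and Semialgebraic Geometry Methods in Robustness and Optimization*. PhD thesis, California Institute of Technology, 2000.

[5] E. de Klerk, M. Laurent, and P. Parrilo, "On the equivalence of algebraic approaches to the minimization of forms on the simplex," in *Positive Polynomials in Control* (D. Henrion and A. Garulli, eds.), Springer, 2005.

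[6] C. Schulze, "Schmüdgen's theorem and results of positivity." arXiv:1411.4446, 2014.

[7] T. Netzer, D. Plaumann, and A. Thom, "Determinantal representations and the Hermite matrix." arXiv:1108.4380, 2011.

[8] D. Hilbert, "Über die Darstellung definiter Formen als Summe von Formenquadraten," *Math. Ann.*, vol. 32, pp. 342–350, 1888.

[9] G. Blekherman, "Nonnegative polynomials and sums of squares," *J. Amer. Math. Soc.*, vol. 25, pp. 617–635, 2012.

[10] J. Capco and C. Scheiderer, "Two remarks on sums of squares with rational coefficients." arXiv:1905.13282, 2019.

[11] S. Laplagne and M. Valdettaro, "Strictly positive polynomials in the boundary of the SOS cone." arXiv:2012.05951, 2020.
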